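# Uniform Well-Posedness of Rational Covariance Extension: Order-Sharp Bounds for the Spectral Denominator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive window of covariance lags and a positive spectral numerator determine a unique spectral denominator, which minimizes a convex functional and varies analytically with the data. We show that this dependence is uniformly Lipschitz. If the numerator has degree $m$, a relative error $\delta<1$ in the Toeplitz matrix changes the denominator by a relative amount of at most $4(m+1)^2\delta/(1-\delta)$, in the $L^1$ norm of every spectral measure consistent with the window. The bound does not involve the length of the window, the conditioning of the Toeplitz matrix, or the location of the zeros. For the minimizer of the functional it persists when zeros lie on the unit circle. The order $m^2$ is optimal for every window length. We also prove Lipschitz dependence on the square root of the numerator and a global error bound for the optimization problem. The upper bounds extend to Nevanlinna–Pick interpolation and to multivariable filter banks with a scalar rational numerator, with constants determined by the poles of that numerator. An example shows that the stable spectral factor of the denominator has no Lipschitz constant that is uniform in the zeros.

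**Key words.** rational covariance extension, well-posedness, condition number, trigonometric moment problem, Nevanlinna–Pick interpolation, spectral estimation

**AMS subject classifications.** 30E05, 42A70, 47B35, 62M15, 90C31, 93E12

## 1. Introduction.

In [5] Byrnes, Gusev, and Lindquist showed that the shaping filter with prescribed zeros and a prescribed covariance window can be found by convex optimization, and that the optimization problem is well-posed. The underlying question goes back to Kalman [17]. Existence is due to Georgiou [12], and uniqueness and analytic dependence were first established in [8]; see also [6]. The theory has since been extended to zeros on the unit circle [13, 7], to more general interpolation data [4, 9], to vector processes [3, 14], and to random fields [19]. Continuous or smooth dependence on the data is studied in these wider settings in [7, 18, 19, 21].

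These forms of well-posedness are qualitative. Smoothness gives a Lipschitz constant on each compact set of strictly positive data, but does not say how that constant behaves as the window grows, the Toeplitz matrix degenerates, or the zeros approach the circle. The last case is the one needed to model deep notches in a spectrum. Moreover, the Hessian of the functional can be very badly conditioned, as observed by Enqvist [10] and Zhu [21].

In this paper we prove that, in relative terms, the sensitivity of the spectral denominator is bounded by a function of the *number* of zeros alone, and we determine that function up to an absolute factor. For the maximum entropy solution, a bound of this kind follows by perturbing the linear Yule–Walker equations. We know of no earlier one for general zeros.

In section 2 we recall the problem and state the main results. In section 3 we formulate a more general theorem for banks of filters, which covers Nevanlinna–Pick interpolation and the multivariable problem with a scalar numerator. Its proof rests on a lower bound for the Hessian, derived in section 4. In section 5 we integrate this bound along line segments in the data. In section 6 we show that the order of the constants is optimal, and that the denominator cannot be replaced by its spectral factor. Section 7 lists some remaining questions.

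## 2. The Covariance Extension Problem and Its Sensitivity.

Integrals with no indicated measure are taken over the unit circle with respect to $d\theta/2\pi$, and $\|\cdot\|_2$ is the corresponding $L^2$ norm.

Let $c=(c_0,\dots,c_n)$ be a real sequence whose Toeplitz matrix $T=(c_{|j-k|})$ is positive definite. One seeks a filter $\sigma/a$ whose spectral density $\Phi=|\sigma/a|^2$ satisfies

$$\int e^{ik\theta}\Phi=c_k,\qquad k=0,\dots,n. \tag{2.1}$$

Here $\sigma$ and $a$ are real Schur polynomials of degree $n$, that is, their roots lie in the open unit disc. Their leading coefficients are positive, and $\sigma$ is given. Put $P=|\sigma|^2$ and $Q=|a|^2$. After multiplying $\sigma$ and $a$ by a common constant, we may assume $\int P=1$. The degree $m$ of the cosine polynomial $P$ is the number of roots of $\sigma$ away from the origin. Thus $m\le n$, although we shall not need this restriction.

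The functional of [5] is

$$\varphi(Q)=\sum_{k=0}^n c_kq_k-\int P\log Q,\qquad Q=\sum_{k=0}^nq_k\cos k\theta\ge0. \tag{2.2}$$

THEOREM 2.1 (see [8, 5]). *Let $\sigma$ be a Schur polynomial. Then $\varphi$ has a unique minimizer $\hat Q(c,P)$. It is the only positive cosine polynomial $Q$ of degree at most $n$ for which $\Phi=P/Q$ satisfies (2.1), and it depends analytically on the data.*

We measure a perturbation $c'$ of the window, with Toeplitz matrix $T'$, by a number $\delta$ such that

$$(1-\delta)T\le T'\le(1+\delta)T. \tag{2.3}$$

This says that the variance of each linear combination of $n+1$ consecutive samples has relative error at most $\delta$. We measure a perturbation $R$ of the denominator by

$$\|R\|_c=\max_\mu\int|R|\,d\mu, \tag{2.4}$$

where $\mu$ ranges over *all* nonnegative measures on the circle with moments $c_0,\dots,c_n$. Minimizing $\varphi$ along the ray through $\hat Q$ gives $\sum c_k\hat q_k=1$, so that $\|\hat Q\|_c=1$. Errors in this norm are therefore relative errors.

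THEOREM 2.2. *Let $n\ge1$, $m\ge0$, and $L=2(m+1)$. Suppose that $T>0$ and that (2.3) holds with $0\le\delta<1$. Let $P$ and $P'$ be nonnegative cosine polynomials of degree at most $m$ with $\int P=\int P'=1$. Then the minimizers below exist and are unique, and*

$$\|\hat Q(c',P')-\hat Q(c,P)\|_c\le \frac{L^2\delta}{1-\delta}+\pi L\,\big\|\sqrt{P'}-\sqrt P\big\|_2, \tag{2.5}$$

$$\left(\int P\,\log^2\frac{\hat Q(c',P)}{\hat Q(c,P)}\right)^{1/2}\le L\log\frac1{1-\delta}. \tag{2.6}$$

*Furthermore, every $Q\ge0$ of degree at most $n$ with $\varphi(Q)\le\min\varphi+\varepsilon$ satisfies*

$$\|Q-\hat Q(c,P)\|_c\le L\sqrt{2\varepsilon}+\varepsilon. \tag{2.7}$$

If $P$ vanishes on the circle, $P/\hat Q$ need not satisfy (2.1), and the theorem is then a statement about the minimizer only.

The last norm in (2.5) is at most $\|\sigma'-\sigma\|_2$. The left member of (2.6) is a weighted log-spectral distance between the two solutions. Bounds on the coefficients also follow. If $T\ge\lambda I$, one of the measures in (2.4) dominates $\lambda\,d\theta/2\pi$, so each coefficient of $R$ is at most $2\|R\|_c/\lambda$ in modulus.

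The theorem also supplies a stopping rule for any algorithm. A positive iterate $Q$ equals $\hat Q(c',P)$, where $c'$ is the covariance window of $P/Q$. Hence (2.5) bounds its error by its relative covariance mismatch, as soon as that mismatch is less than one.

The constant $L$ is within a factor $2\pi$ of the best possible.

THEOREM 2.3. *Fix $n\ge1$ and $m\ge0$, and consider only strictly positive numerators. If (2.5) with $P'=P$, or (2.6), or (2.7) holds for all data with some constant $L$, then $L\ge(m+3)/\pi$. If $m\ge1$ and (2.5) holds for all data with $\delta=0$, then $L\ge2(m+2)/\pi^2$.*

In particular, when $m=n$, the worst-case relative condition number of $c\mapsto\hat Q$ lies between $(n+3)^2/\pi^2$ and $4(n+1)^2$. Theorem 2.3 will be proved in section 6.

## 3. The Dual Problem for a Bank of Filters.

We prove Theorem 2.2 in the filter-bank setting used in [14, 21]. Let $A$ be an $N\times N$ matrix with eigenvalues in the open unit disc, let $B$ be $N\times\ell$ of rank $\ell$, and suppose that $(A,B)$ is reachable. Set

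$$G(z)=(I-zA)^{-1}B.$$

Let $\mathcal Q$ be the real vector space of functions $G^*XG$ on the circle with $X$ Hermitian. Let $\mathcal S$ consist of the Hermitian matrices $\Sigma$ such that $\operatorname{tr}\Sigma X=0$ whenever $G^*XG\equiv0$. Every state covariance $\int G\Phi G^*$ belongs to $\mathcal S$. The pairing

$$\langle\Sigma,G^*XG\rangle=\ell^{-1}\operatorname{tr}\Sigma X$$

identifies $\mathcal S$ with the dual of $\mathcal Q$. It remains well defined for non-Hermitian $X$. For positive definite $\Sigma\in\mathcal S$ we define a norm on $\mathcal Q$ by

$$\|R\|_\Sigma=\max\{\langle\Delta,R\rangle:\ \Delta\in\mathcal S,\ -\Sigma\le\Delta\le\Sigma\}. \tag{3.1}$$

To describe the numerators, fix points $\alpha_1,\dots,\alpha_m$ of the open unit disc and put $\tau(z)=\prod_j(1-\bar\alpha_jz)$. Let $\mathcal P$ be the set of scalar functions $P=S/|\tau|^2$ with $\int P=1$, where $S$ is a nonnegative trigonometric polynomial of degree at most $m$. This set is convex and contains the constant $1$. Define

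$$\omega=1+\max_{|z|=1}\sum_{j=1}^m\frac{1-|\alpha_j|^2}{|z-\alpha_j|^2},\qquad L=\begin{cases}2\omega,&\ell=1,\\4\omega,&\ell\ge2.\end{cases} \tag{3.2}$$

The dual problem is to minimize

$$\varphi(Q)=\langle\Sigma,Q\rangle-\frac1\ell\int P\log\det Q \tag{3.3}$$

over all $Q\in\mathcal Q$ that are positive semidefinite on the circle.

We shall use a standard factorization. If $Q=G^*XG$ is positive definite on the circle, then

$$Q=W^*W,\qquad W=CG, \tag{3.4}$$

where $C$ is constant and $W$, $W^{-1}$ are analytic on the closed disc. Indeed, the outer spectral factor satisfies $W=(W^{-*}G^*X)G$. The expression in parentheses contains only nonpositive powers of $z$, and the analytic part of $z^{-k}G$ is $A^kG$.

The next result is known; see [14, 21]. We include the short argument, which follows [5].

PROPOSITION 3.1. *Let $\Sigma\in\mathcal S$ be positive definite and let $P\in\mathcal P$ be strictly positive. Then (3.3) has a unique minimizer $\hat Q(\Sigma,P)$. It is the only positive definite $Q\in\mathcal Q$ satisfying*

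$$\int P\,GQ^{-1}G^*=\Sigma, \tag{3.5}$$

*and it depends analytically on $(\Sigma,P)$.*

*Proof.* For $Q>0$, (3.4) gives $\langle\Sigma,Q\rangle=\ell^{-1}\operatorname{tr}C\Sigma C^*\ge\gamma\|Q\|_\infty$, with $\gamma>0$ independent of $Q$. The inequality extends to $Q\ge0$ by continuity, so $\varphi(Q)\ge\gamma\|Q\|_\infty-\log\|Q\|_\infty$. The functional is lower semicontinuous by Fatou's lemma and strictly convex where finite. Hence it has a unique minimizer $Q$.

Let $Q_0=G^*G>0$. Dividing $\varphi(Q+sQ_0)-\varphi(Q)\ge0$ by $s$ and applying Fatou's lemma as $s\downarrow0$, we obtain $\int P\operatorname{tr}Q^{-1}Q_0<\infty$. The rational function $Q^{-1}$ thus has no pole on the circle, so $Q>0$. Equation (3.5) is the stationarity condition. The Hessian

$$H(R,R')=\frac1\ell\int P\operatorname{tr}\big(Q^{-1}RQ^{-1}R'\big) \tag{3.6}$$

is positive definite, and analyticity follows from the implicit function theorem. □

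For positive definite $\ell\times\ell$ matrices, let $d(Q,Q')^2=\ell^{-1}\operatorname{tr}\log^2(Q^{-1/2}Q'Q^{-1/2})$. Then $d$ is the geodesic distance of the metric $\ell^{-1}\operatorname{tr}(Q^{-1}dQ)^2$ [2, Chapter 6].

THEOREM 3.2. *Let $P,P'\in\mathcal P$. Let $\Sigma,\Sigma'\in\mathcal S$ satisfy $\Sigma>0$ and $(1-\delta)\Sigma\le\Sigma'\le(1+\delta)\Sigma$ with $0\le\delta<1$. Then the minimizers below exist and are unique, and, with $L$ given by (3.2),*

$$\|\hat Q(\Sigma',P')-\hat Q(\Sigma,P)\|_\Sigma\le\frac{L^2\delta}{1-\delta}+\pi L\big\|\sqrt{P'}-\sqrt P\big\|_2, \tag{3.7}$$

$$\left(\int P\,d\big(\hat Q(\Sigma',P),\hat Q(\Sigma,P)\big)^2\right)^{1/2}\le L\log\frac1{1-\delta}. \tag{3.8}$$

*Every $Q\ge0$ in $\mathcal Q$ with $\varphi(Q)\le\min\varphi+\varepsilon$ satisfies*

$$\|Q-\hat Q(\Sigma,P)\|_\Sigma\le L\sqrt{2\varepsilon}+\varepsilon. \tag{3.9}$$

The constants do not depend on $A$ or $B$ and are bounded independently of the number $\ell$ of channels.

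For Nevanlinna–Pick interpolation with degree constraint [4], take $A=\operatorname{diag}(p_0,\dots,p_n)$ with distinct $p_k$ and $p_0=0$, take $B=(1,\dots,1)^{\mathsf T}$, and let $\alpha_j=\bar p_j$ for $1\le j\le n$. Then $\Sigma$ is the Pick matrix, and $\omega$ depends only on the nodes. The bounds are thus uniform over all interpolation values with positive definite Pick matrix and all spectral zeros.

Covariance extension is the case $\ell=1$, $G=(1,z,\dots,z^n)^{\mathsf T}$, and $\alpha_j=0$. Here $\omega=m+1$ and $\Sigma=T$. The space $\mathcal S$ consists of the Hermitian Toeplitz matrices, and $\mathcal Q$ of the real trigonometric polynomials of degree at most $n$.

LEMMA 3.3. *In the covariance extension problem,*

$$\|R\|_T=\|R\|_c=\min\{\langle T,S\rangle:\ S\in\mathcal Q,\ S\ge|R|\}.$$

*Proof.* Call the minimum $\nu(R)$. If $-T\le\Delta\le T$, the nonnegative Toeplitz matrices $(T\pm\Delta)/2$ have representing measures $\mu_\pm$. Their sum has moments $c$, and hence $\langle\Delta,R\rangle=\int R\,d(\mu_+-\mu_-)\le\|R\|_c$. This gives $\|R\|_T\le\|R\|_c$, and clearly $\|R\|_c\le\nu(R)$.

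Since $\nu$ is a norm, there is a $\Delta\in\mathcal S$ with $\langle\Delta,R\rangle=\nu(R)$ and $|\langle\Delta,\cdot\rangle|\le\nu$. Applying this inequality to $|\xi^*G|^2$ yields $|\xi^*\Delta\xi|\le\xi^*T\xi$ for every vector $\xi$. Hence $\nu(R)\le\|R\|_T$. □

Theorem 2.2 now follows from Theorem 3.2. When $c$ is real and $P$ is even, (3.3) is invariant under $\theta\mapsto-\theta$, so its unique minimizer is a cosine polynomial and minimizes (2.2). It remains to prove Theorem 3.2.

## 4. A Lower Bound for the Hessian.

The obvious lower bound for (3.6) contains the factor $\min P$. This factor can be arbitrarily small for fixed $m\ge1$, and it is exponentially small in $m$ even for $\sigma$ proportional to $(z-\frac12)^m$. The following bound does not contain it.

THEOREM 4.1. *Let $P\in\mathcal P$ be strictly positive, let $Q\in\mathcal Q$ be positive definite on the circle, and define $\Sigma$ by (3.5). Then*

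$$\|R\|_\Sigma\le L\,H(R,R)^{1/2}\qquad\text{for all }R\in\mathcal Q. \tag{4.1}$$

*Proof.* Fix $R\ne0$ and $\Delta\in\mathcal S$ with $-\Sigma\le\Delta\le\Sigma$. With $W$ as in (3.4), set

$$t=H(R,R)^{1/2},\qquad \psi=tI+iW^{-*}RW^{-1}.$$

Writing $|\cdot|_F$ for the Frobenius norm, we have

$$W^*\psi W=tQ+iR,\qquad \psi+\psi^*=2tI,\qquad \int P|\psi|_F^2=2\ell t^2. \tag{4.2}$$

We shall write $\psi$ as a sum of $2\ell$ products on each of which $\Delta$ can be estimated.

For a $\mathbb C^\ell$-valued function $f$, put $\|f\|_P^2=\int P|f|^2$. For any vector or matrix function, let $[f]$ be the part of its Fourier series containing the powers $z^k$ with $k\le0$. Note that

$$[zf]=z\Big([f]-\int f\Big). \tag{4.3}$$

Below, "analytic" means analytic on the closed unit disc. Let $\mathcal E=\{W^{-*}G^*\xi:\xi\in\mathbb C^N\}$.

LEMMA 4.2. *If $x$ is analytic, then $[\psi x]$ and $[\psi^*x]$ belong to $\mathcal E$. For $f,g\in\mathcal E$,*

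$$|\langle\Delta,W^*fg^*W\rangle|\le\ell^{-1}\|f\|_P\|g\|_P. \tag{4.4}$$

*Proof.* Every $f\in\mathcal E$ satisfies $f=[f]$, and $\mathcal E$ contains the constants because $W^*=G^*C^*$. If $f=W^{-*}G^*\xi$ has mean zero, then $B^*\xi=0$. Since $G=B+zAG$, it follows that $zf=W^{-*}G^*A^*\xi\in\mathcal E$. By (4.3), $\mathcal E$ is therefore invariant under $f\mapsto[zf]$, and so under $f\mapsto[z^kf]$ for all $k\ge0$.

Both $\psi x$ and $\psi^*x$ have the form $W^{-*}G^*\eta(z)$ with $\eta$ analytic. The first assertion follows on expanding $\eta$ in a power series, since $\mathcal E$ is finite-dimensional.

If $f=W^{-*}G^*\xi$ and $g=W^{-*}G^*\zeta$, then (3.5) gives $\|f\|_P^2=\xi^*\Sigma\xi$ and $\|g\|_P^2=\zeta^*\Sigma\zeta$. The left member of (4.4) is $\ell^{-1}|\zeta^*\Delta\xi|$, so (4.4) follows from $-\Sigma\le\Delta\le\Sigma$. □

Consider the sesquilinear form $\beta(x,y)=\int y^*\psi x$. By (4.2), $\operatorname{Re}\beta(x,x)=t\|x\|_2^2$. Hence every finite-dimensional space $\mathcal X$ of analytic $\mathbb C^\ell$-valued functions has bases $(x_i)$ and $(y_i)$ with $\beta(x_i,y_j)=\delta_{ij}$. Define

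$$F(\mathcal X)=\sum_i[\psi x_i]\,[\psi^*y_i]^*.$$

This does not depend on the bases, since changing the first by a matrix $M$ changes the second by $M^{-*}$.

We use three such spaces: $\mathcal K$, $z\mathcal K$, and $\mathcal K_0=\mathcal K\cap z\mathcal K$, where

$$\mathcal K=\{v/\tau:\ v\text{ is a }\mathbb C^\ell\text{-valued polynomial of degree at most }m\}.$$

The space $\mathcal K$ contains the constants. The subspace $\mathcal K_0$ consists of its elements vanishing at the origin, and has codimension $\ell$ in both $\mathcal K$ and $z\mathcal K$.

Let $b(z)=z\prod_j(z-\alpha_j)/\tau(z)$. Then $\mathcal K$ is the model space $H^2\ominus bH^2$, whose reproducing kernel has diagonal $|b'|$ on the circle [11]. Since $\max|b'|=\omega$,

$$|x(z)|^2\le\omega\|x\|_2^2\qquad\text{for }|z|=1\text{ and }x\in\mathcal K\cup z\mathcal K. \tag{4.5}$$

The next two lemmas give a non-Hermitian version of the identity between forward and backward prediction errors that underlies the Schur algorithm. The algebra is that of Baxter's biorthogonal polynomials [1] and the Gohberg–Semencul formula [15].

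LEMMA 4.3. *We have $\psi=F(\mathcal K)-F(z\mathcal K)$.*

*Proof.* Let $(x_i)$, $(y_i)$ be biorthogonal bases of $\mathcal K$, and put $u_i=\int\psi x_i$ and $v_i=\int\psi^*y_i$. Expanding the constant vectors in either basis gives

$$\sum_ix_iv_i^*=I,\qquad\sum_iy_iu_i^*=I.$$

The bases $(zx_i)$, $(zy_i)$ of $z\mathcal K$ are also biorthogonal. By (4.3),

$$\begin{aligned}F(\mathcal K)-F(z\mathcal K)&=\sum_i[\psi x_i]v_i^*+\sum_iu_i\big([\psi^*y_i]-v_i\big)^*\\&=[\psi]+\Big([\psi^*]-\int\psi^*\Big)^*.\end{aligned}$$

The last term is the part of $\psi$ containing the positive powers of $z$. □

LEMMA 4.4. *Let $\mathcal X$ be $\mathcal K$ or $z\mathcal K$. There are $x_i,y_i\in\mathcal X$, $1\le i\le\ell$, with $\beta(x_i,y_j)=\delta_{ij}$ and with $\psi x_i$ and $\psi^*y_i$ orthogonal to $\mathcal K_0$ in $L^2$. Any such vectors satisfy*

$$F(\mathcal X)-F(\mathcal K_0)=\sum_{i=1}^\ell[\psi x_i][\psi^*y_i]^*, \tag{4.6}$$

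*and they can be chosen so that*

$$\sum_i\|\psi x_i\|_P^2\le2\ell\omega t^2,\qquad\sum_i\|\psi^*y_i\|_P^2\le2\ell\omega. \tag{4.7}$$

*Proof.* Since $\beta$ is nondegenerate on $\mathcal K_0$, the spaces

$$\mathcal U=\{x\in\mathcal X:\beta(x,\mathcal K_0)=0\},\qquad\mathcal V=\{y\in\mathcal X:\beta(\mathcal K_0,y)=0\}$$

are both complements of $\mathcal K_0$ in $\mathcal X$. Given $y\in\mathcal V$, choose $x\in\mathcal U$ with $x-y\in\mathcal K_0$. Then $\beta(x,x)=\beta(x,y)=\beta(y,y)$. Taking real parts shows that $\|x\|_2=\|y\|_2$ and $|\beta(x,y)|\ge t\|y\|_2^2$. Consequently,

$$\max\{|\beta(x,y)|:x\in\mathcal U,\ \|x\|_2=1\}\ge t\|y\|_2\qquad(y\in\mathcal V). \tag{4.8}$$

In particular, $\beta$ pairs $\mathcal U$ and $\mathcal V$ nondegenerately. Adjoining any dual bases of these spaces to biorthogonal bases of $\mathcal K_0$ produces biorthogonal bases of $\mathcal X$. This proves (4.6).

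Now take $(x_i)$ orthonormal in $L^2$ and let $(y_i)$ be the dual basis. Let $U$ and $V$ be the matrix functions with these columns. For $e\in\mathbb C^\ell$ we have $\|Ue\|_2=|e|$ and, by (4.8), $\|Ve\|_2\le|e|/t$. By (4.5), the operator norms of $U(z)$ and $V(z)$ on the circle are at most $\sqrt\omega$ and $\sqrt\omega/t$. The bounds (4.7) follow from the last identity in (4.2). □

We now use the form of $P$. Since $L^2=\overline{H^2}\oplus\mathcal K_0\oplus bH^2$, any $f$ orthogonal to $\mathcal K_0$ can be written $f=[f]+bh$ with $h\in H^2$. If $P=S/|\tau|^2$, then $bP=z^{m+1}S/\tau^2$ is analytic and vanishes at the origin. Hence $\int P\,[f]^*bh=0$, and

$$\|f\|_P^2=\|[f]\|_P^2+\|h\|_P^2. \tag{4.9}$$

This applies to the functions $\psi x_i$ and $\psi^*y_i$ of Lemma 4.4. Combining (4.4), (4.6), (4.7), and (4.9) with the Cauchy–Schwarz inequality gives

$$\big|\langle\Delta,W^*\big(F(\mathcal X)-F(\mathcal K_0)\big)W\rangle\big|\le2\omega t$$

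for both choices of $\mathcal X$. By (4.2), $\langle\Delta,R\rangle$ is the imaginary part of $\langle\Delta,W^*\psi W\rangle$. Lemma 4.3 therefore yields $|\langle\Delta,R\rangle|\le4\omega t$, which is (4.1) for $\ell\ge2$.

For $\ell=1$ the two terms can be estimated together. Let $x,y$ be the vectors of Lemma 4.4 for $\mathcal K$, chosen to satisfy (4.7), and write

$$\psi x=[\psi x]+bh,\qquad\bar\psi y=[\bar\psi y]+bk.$$

The involution $Jf=b\bar f$ interchanges $\mathcal K$ and $z\mathcal K$, preserves $\mathcal K_0$, and satisfies $\beta(Jg,Jf)=\beta(f,g)$. Thus (4.6) holds for $z\mathcal K$ with the pair $Jy,Jx$. Moreover, $[\psi Jy]=\bar k$ and $[\bar\psi Jx]=\bar h$. By Lemma 4.3, (4.4), (4.9), and (4.7),

$$|\langle\Delta,R\rangle|\le\|[\psi x]\|_P\|[\bar\psi y]\|_P+\|h\|_P\|k\|_P\le\|\psi x\|_P\|\bar\psi y\|_P\le2\omega t.$$

This completes the proof of Theorem 4.1. □

REMARK 4.5. For $b=z^{m+1}$, (4.9) says that the past and future of a moving average process of order $m$ are uncorrelated across a gap of $m$ samples; compare [16]. For $P=1$ and $\ell=1$, Theorem 4.1 amounts to the known fact that a bounded truncated Toeplitz operator, on a model space containing the constants, has an $L^2$ symbol controlled by its operator norm; see [20].

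## 5. Uniform Well-Posedness of the Dual Problem.

We now prove Theorem 3.2. Suppose first that $P$ and $P'$ are strictly positive. Let $(\Sigma_s,P_s)$ be a line segment of positive data, with minimizers $Q_s$ and Hessians $H_s$. By Proposition 3.1 we may differentiate (3.5), which gives

$$H_s(\dot Q_s,R)=\frac1\ell\int\dot P_s\operatorname{tr}(Q_s^{-1}R)-\langle\dot\Sigma_s,R\rangle,\qquad R\in\mathcal Q. \tag{5.1}$$

Write $v_s=H_s(\dot Q_s,\dot Q_s)^{1/2}$.

*Variation of the covariance.* Let $P_s=P$ and $\Sigma_s=\Sigma+s(\Sigma'-\Sigma)$. Since $\Sigma_s\ge(1-s\delta)\Sigma$, the definition (3.1) and Theorem 4.1 give

$$\|\dot Q_s\|_\Sigma\le\frac{\|\dot Q_s\|_{\Sigma_s}}{1-s\delta}\le\frac{Lv_s}{1-s\delta}.$$

On the other hand, (5.1) with $R=\dot Q_s$ gives $v_s^2\le\delta\|\dot Q_s\|_\Sigma$. Therefore

$$v_s\le\frac{L\delta}{1-s\delta},\qquad\|\dot Q_s\|_\Sigma\le\frac{L^2\delta}{(1-s\delta)^2}.$$

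Integrating the second inequality over $[0,1]$ proves (3.7) for $P'=P$. By Minkowski's inequality, the left member of (3.8) is at most $\int_0^1v_s\,ds$, so the first inequality proves (3.8).

*Variation of the numerator.* Let $\Sigma_s=\Sigma$ and $P_s=(1-s)P+sP'$. The Cauchy–Schwarz inequality applied to (5.1) gives $v_s^2\le\int(P'-P)^2/P_s$. It also gives $(\sqrt P+\sqrt{P'})^2\le P_s/(s(1-s))$. Hence

$$\|\dot Q_s\|_\Sigma\le Lv_s\le\frac{L\,\|\sqrt{P'}-\sqrt P\|_2}{\sqrt{s(1-s)}}.$$

The integral of the right member over $[0,1]$ is $\pi L\|\sqrt{P'}-\sqrt P\|_2$. Passing from $(\Sigma,P)$ to $(\Sigma,P')$ and then to $(\Sigma',P')$ proves (3.7).

*The error bound.* Write $\hat Q=\hat Q(\Sigma,P)$ and $\|Q-\hat Q\|_\Sigma=L^2x$. Choose $\Delta\in\mathcal S$ with $-\Sigma\le\Delta\le\Sigma$ and $\langle\Delta,\hat Q-Q\rangle=L^2x$. For $0\le s<1$, let $E(s)$ be the minimum of (3.3) for the data $(\Sigma+s\Delta,P)$. By stationarity and (3.7),

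$$E'(s)=\langle\Delta,\hat Q(\Sigma+s\Delta,P)\rangle\ge\langle\Delta,\hat Q\rangle-\frac{L^2s}{1-s}.$$

Using $Q$ as a competitor, we also have $E(s)\le E(0)+\varepsilon+s\langle\Delta,Q\rangle$. Integrating the first inequality and comparing it with the second, we find

$$\varepsilon\ge L^2\big(sx+s+\log(1-s)\big).$$

The choice $s=x/(1+x)$ yields

$$x-\log(1+x)\le\varepsilon/L^2.$$

Put $u=\sqrt{2\varepsilon}/L$. The left member is increasing in $x$, and at $x=u+u^2/2$ it is at least $u^2/2=\varepsilon/L^2$, because $1+u+u^2/2\le e^u$. Thus $x\le u+u^2/2$, which is (3.9).

*Zeros on the circle.* For arbitrary $P\in\mathcal P$, let $P_\eta=(1-\eta)P+\eta$, with functional $\varphi_\eta$ and minimizer $Q_\eta$. By (3.7), $Q_\eta$ converges as $\eta\downarrow0$ to some $\hat Q\ge0$.

If $\det Q\equiv0$, then $\varphi(Q)=\infty$. Otherwise $\log\det Q$ is integrable and $\varphi_\eta(Q)\to\varphi(Q)$. The functions $\log\det Q_\eta$ are uniformly bounded above, so Fatou's lemma gives

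$$\varphi(\hat Q)\le\liminf\varphi_\eta(Q_\eta)\le\limsup\varphi_\eta(Q_\eta)\le\varphi(Q)$$

for every $Q\ge0$. Hence $\hat Q$ minimizes $\varphi$, and taking $Q=\hat Q$ shows that $\min\varphi_\eta\to\min\varphi$.

Inequalities (3.7) and (3.9) now pass to the limit, and so does (3.8) by Fatou's lemma. Finally, (3.9) with $\varepsilon=0$ shows that the minimizer is unique. This proves Theorem 3.2 and, with it, Theorem 2.2. □

## 6. Extremal Examples.

We return to scalar covariance extension. The order $m^2$ is attained by a numerator with two peaks that are as narrow as its degree permits.

*Proof of Theorem 2.3.* Let $k=\lfloor m/2\rfloor$, and let $P$ be the multiple of

$$\Big|\sum_{j=0}^k(-1)^j\sin\frac{(j+1)\pi}{k+2}\,z^{2j}\Big|^2$$

with $\int P=1$. This is a translate of the classical Fejér–Korovkin kernel in the variable $2\theta$. The numbers $s_j=\sin\frac{(j+1)\pi}{k+2}$ satisfy $s_{j-1}+s_{j+1}=2s_j\cos\frac\pi{k+2}$ and $s_{-1}=s_{k+1}=0$. Hence $\int P\cos2\theta=-\cos\frac\pi{k+2}$, and so $\int P\cos^2\theta=\sin^2\frac{\pi}{2k+4}$. Replacing $P$ by $(1-\eta)P+\eta$ for a small $\eta>0$, we obtain a strictly positive, even, $\pi$-periodic numerator with

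$$h:=\int P\cos^2\theta<\frac{\pi^2}{(m+3)^2}. \tag{6.1}$$

For $0<\rho\le1$, put

$$Q_\rho=|z^{n-1}+\rho|^2,\qquad R_\rho=Q_\rho\cos\theta.$$

For $\rho<1$, let $c^\rho$ be the covariance window of $P/Q_\rho$. Then $Q_\rho=\hat Q(c^\rho,P)$ and $H(R_\rho,R_\rho)=h$. We claim that $M_\rho=\|R_\rho\|_{c^\rho}$ satisfies

$$\liminf_{\rho\to1}M_\rho\ge1. \tag{6.2}$$

By Lemma 3.3, $M_\rho=\int PS_\rho/Q_\rho$ for some $S_\rho\ge|R_\rho|$ of degree at most $n$. Take a sequence $\rho\to1$ along which $M_\rho$ tends to its lower limit, which we may assume finite. Since $P/Q_\rho\ge\frac14\min P$, the $S_\rho$ are bounded, and a subsequence converges to some $S\ge Q_1|\cos\theta|$. By Fatou's lemma, $\int PS/Q_1\le\liminf M_\rho$.

As this integral is finite, the nonnegative polynomial $S$ vanishes at each of the $n-1$ double zeros of $Q_1$. Therefore $S=Q_1S_0$, where $S_0\ge|\cos\theta|$ has degree at most one. Since $P$ is $\pi$-periodic, $\int PS_0$ is the constant term of $S_0$. This term is the average of the values of $S_0$ at $\theta=0$ and $\theta=\pi$, and so is at least one. This proves (6.2).

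Now fix $\rho<1$ and omit it from the notation. Choose $\Delta$ with $-T\le\Delta\le T$ and $\langle\Delta,R\rangle=M$. Since $R$ is even, we may take $\Delta$ real. Along $T+s\Delta$, equation (5.1) reads $H(\dot Q,\cdot)=-\langle\Delta,\cdot\rangle$ at $s=0$. Hence

$$\|\dot Q\|_c\ge H(\dot Q,\dot Q)\ge\frac{H(\dot Q,R)^2}{H(R,R)}=\frac{M^2}h.$$

Letting $\delta=s\downarrow0$ in (2.5) with $P'=P$, or in (2.6), gives $L\ge M/\sqrt h$. Applying (2.7) to $Q+sR$ gives the same bound, because $\varphi(Q+sR)-\varphi(Q)=\frac12hs^2+o(s^2)$. By (6.1) and (6.2), $L\ge(m+3)/\pi$.

For the last assertion, construct $P$ with $m-1$ in place of $m$, and take $P'=P(1+s\cos\theta)$. Then $\int P'=1$ and $\hat Q(c,P')=Q+sR$, while $\|\sqrt{P'}-\sqrt P\|_2=\frac12s\sqrt h+o(s)$. Thus $\pi L\ge2M/\sqrt h$, and letting $\rho\to1$ gives $L\ge2(m+2)/\pi^2$. □

The second example explains why our results are stated for $Q=|a|^2$.

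PROPOSITION 6.1. *Let $n=m=2$. The derivative of the map $c\mapsto a$ is not bounded uniformly over Schur polynomials $\sigma$, even at windows with $\frac14I\le T\le\frac94I$.*

*Proof.* For $0<\alpha<1$, set

$$u=\frac{1-\alpha z}{z-\alpha},\qquad a=(z-\alpha)^2,\qquad\sigma=a\Big(1+\frac u2\Big).$$

The roots of $\sigma$ are $\alpha$ and $(2\alpha-1)/(2-\alpha)$, so $\sigma$ is a Schur polynomial. Its norm has a positive limit as $\alpha\to1$, and we may ignore the normalization. On the circle write $u=e^{i\vartheta}$. Then $\Phi=|\sigma/a|^2=\frac54+\cos\vartheta$, which gives the stated bounds on $T$.

Let $g=\frac12(1+u)(u+\frac15)$. Since $1+u=(1-\alpha)(z+1)/(z-\alpha)$, the product $ag$ is a real polynomial of degree at most two, and

$$\frac{ag}{1-\alpha}\to\frac25(1-z^2)\qquad\text{as }\alpha\to1. \tag{6.3}$$

For small $s$, the Schur polynomial $a_s=a+sag$ solves the extension problem for the window $c(s)$ of $\Phi_s=|\sigma/a_s|^2$. We have $2\operatorname{Re}g=|1+u|^2(\cos\vartheta-\frac25)$, so at $s=0$

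$$-\dot\Phi_s=|1+u|^2\Big(\frac{17}{20}\cos\vartheta+\frac12\cos2\vartheta\Big)=\operatorname{Re}\Big\{(1+u)^2\Big(\frac{17}{20}+\frac u2\Big)\Big\}.$$

The function in braces is analytic for $|z|\ge1$, including infinity, and is $O((1-\alpha)^2)$ on $|z|=2$. Cauchy's estimates for its first three Laurent coefficients give $\dot c(0)=O((1-\alpha)^2)$. By (6.3), $\dot a_s=ag$ has exact order $1-\alpha$. The derivative of $c\mapsto a$ therefore grows at least like $1/(1-\alpha)$. □

## 7. Conclusions and Open Questions.

The well-posedness established in [8, 5] holds for the spectral denominator in a uniform, quantitative form. For a numerator of degree $m$, the worst-case relative condition number is of exact order $(m+1)^2$, whatever the length of the window. The reason is Theorem 4.1: the Hessian may be arbitrarily large, but it is never small in the norm defined by the data.

Three questions remain. The first is the best value of $L$ for covariance extension, which lies between $(m+3)/\pi$ and $2(m+1)$. The second is how much the bound improves when $m\le n$ and the condition number of $T$ is bounded, since for $n\ge2$ the windows used for Theorem 2.3 become ill-conditioned. The third is whether the dependence on $\omega$ in Theorem 3.2 is optimal for a given set of interpolation nodes.
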